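\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Dimension-Free Stability]{Canonical Families for Unitary Similarity:\\ the Cost of Dimension-Free Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Canonical families, unitary similarity, numerical stability, lower bounds}

\begin{abstract}
Nesterenko tests nonderogatory $n\times n$ matrices for unitary similarity by intersecting two canonical families, each with up to $3^{(n-1)(n-2)/2}$ members. We ask how small such families can be if the Frobenius distance between two families must be at most $L$ times the distance between the orbits. For every fixed $L>1$ we find the order of the exponent, with constants depending on $L$. The least size is $e^{\Theta(n)}$ for upper triangular matrices under diagonal unitary similarity, that is, for errors in the Schur form. It is $e^{\Theta(n^2)}$ for arbitrary matrices under unitary similarity, that is, for errors in the initial matrix. The lower bounds apply to every choice of families, already on matrices with distinct eigenvalues. The upper bounds are existence results.
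\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two matrices $A,B\in\mathbb{C}^{n\times n}$ are called unitarily similar when $B=UAU^*$ for some unitary $U$. A matrix is nonderogatory when each of its eigenvalues has a single Jordan block. Throughout, the norm of a matrix is the Frobenius norm, and $c,C$ denote positive absolute constants.

One classical test for unitary similarity compares the traces of words in a matrix and its adjoint \cite{Specht,Pearcy}. The other compares canonical forms; see \cite{Littlewood} and, for nonderogatory matrices, \cite{FHS}. Canonical forms react badly to errors: Paulsen \cite{Paulsen} proved that none is continuous on $\mathbb{C}^{n\times n}$ for $n\ge3$.

Nesterenko \cite{Nest} replaced the single form by a \emph{canonical family} of at most $3^{(n-1)(n-2)/2}$ matrices. Two nonderogatory matrices are unitarily similar exactly when their families meet. He argued by continuity that this test is stable under errors in the Schur form, but gave no stability constant. We study how many members are needed if that constant is to be independent of $n$.

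Let a compact group $G$ act orthogonally on a real Euclidean space $V$, and let $d(x,y)=\min_{g\in G}\|x-gy\|$ be the distance between orbits. A \emph{canonical family of size $k$} assigns to each $x$ a nonempty set $\F(x)\subset Gx$ with at most $k$ elements. We call it \emph{$L$-stable} if
\begin{equation}\label{stable}
\min\{\|u-v\|:\ u\in\F(x),\ v\in\F(y)\}\le L\,d(x,y)\qquad\text{for all }x,y.
\end{equation}
The left side is never less than $d(x,y)$. So an $L$-stable family decides whether two orbits coincide, and it also measures their distance within a factor $L$. We assume no continuity or measurability of $\F$.

We consider two actions.
\begin{itemize}
\item[(T)] Diagonal unitary matrices act by similarity on upper triangular matrices. This is the setting of \cite{Nest}: the Schur forms of a nonderogatory matrix with a given diagonal form one orbit. Here the errors are made in the Schur form.
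\item[(M)] All unitary matrices act by similarity on $\mathbb{C}^{n\times n}$. Here the errors are made in the initial matrix.
\end{itemize}
Let $N_T(n,L)$ and $N_M(n,L)$ be the least sizes of $L$-stable families for these actions.

\begin{theorem}\label{thT}
For $n\ge2$ and $L>1$,
\[
\frac{cn}{L^6}-1\ \le\ \log N_T(n,L)\ \le\ \frac{Cn}{(L-1)^2}+C\log n .
\]
The lower bound holds even for families defined only on the triangular matrices with one prescribed diagonal.
\end{theorem}

\begin{theorem}\label{thM}
For $n\ge2$ and $L>1$,
\[
\max\Big\{e^{-CL^2}n^2,\ \frac{cn}{L^6}\Big\}-2\ \le\ \log N_M(n,L)\ \le\ \frac{Cn^2}{(L-1)^2}+C\log n .
\]
The lower bound holds even for families defined only on the matrices with distinct eigenvalues.
\end{theorem}

Thus, for bounded $L$ and errors in the Schur form, the exponent of order $n^2$ in \cite{Nest} can be lowered to order $n$ and no further. For errors in the initial matrix, no family with $e^{o(n^2)}$ members has a bounded stability constant. In both settings, a family with at most $n^a$ members, $a\ge1$, has $L\ge c\,(n/(a\log n))^{1/6}$. We also show that the family of \cite{Nest} itself has $L\ge(1/4-o(1))n$ in setting (T).

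We know of no earlier lower bound for these sizes beyond $N_M\ge2$ for $n\ge3$, which follows from \cite{Paulsen}. Dym, Lawrence and Siegel \cite{DLS} study the related notion of a continuous weighted frame, for permutations and rotations of point clouds. Their requirement is continuity rather than a prescribed constant.

The work closest to our upper bounds concerns tree covers. A tree whose vertices are orbits can be lifted to $V$ edge by edge, without changing edge lengths. Hence the tree covers of Bartal, Fandina and Neiman \cite[Theorem 3]{BFN} lead to families of size $e^{O(\dim V)}=e^{O(n^2)}$ for fixed $L$, in both settings. We claim no novelty for that bound. We borrow their bottom-up clustering, and a trade-off of the shape $e^{O(\dim V/L^2)}$ occurs for orderings of Euclidean space in \cite{Filtser}. Lower bounds for tree covers do not carry over to families, as the trivial group shows. The new results are the lower bounds and the size $e^{O(n)}$ in setting (T).

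The last of these rests on the following property of Schur forms. The space of triangular matrices has dimension of order $n^2$, but each orbit fits, with bounded distortion, into dimension of order $n$.

\begin{lemma}\label{sparse}
Every orbit of the action {\rm(T)} admits a map $J$ into $\mathbb{R}^{8n}$ such that
\begin{equation}\label{emb}
\|u-v\|\le\|Ju-Jv\|\le3\|u-v\|\qquad\text{for all $u,v$ in the orbit}.
\end{equation}
\end{lemma}

\textbf{Proof.} Take $\Delta$ in the orbit and put $w_{ij}=|\Delta_{ij}|^2$ for $i<j$. By the theorem of Batson, Spielman and Srivastava \cite[Theorem 1.1]{BSS}, there are weights $\tilde w_{ij}\ge0$, at most $4n$ of them nonzero, such that
\[
\sum w_{ij}|a_i-a_j|^2\le\sum\tilde w_{ij}|a_i-a_j|^2\le9\sum w_{ij}|a_i-a_j|^2
\]
for all real, and hence all complex, vectors $a$. For a unitary $X=\diag(\alpha_i)$, let $J(X\Delta X^*)$ list the numbers $\tilde w_{ij}^{1/2}\alpha_i\bar\alpha_j$ with $\tilde w_{ij}\ne0$. If $Y=\diag(\beta_i)$ is unitary and $a_i=\alpha_i\bar\beta_i$, then $|\alpha_i\bar\alpha_j-\beta_i\bar\beta_j|=|a_i-a_j|$. So $J$ is well defined and satisfies \eqref{emb}. \qed

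\section{Preliminary constructions}

In this section and the next, $D=\dim V\ge1$, and we assume that every orbit has a map $J$ into $\mathbb{R}^m$ satisfying \eqref{emb}. We may take $m=8n$ for (T) and $m=2n^2$ for (M). Fix $0<\varepsilon\le\sqrt m$ and put
\[
\sigma=\frac{\varepsilon}{1000\sqrt m},\qquad R=3\sqrt D,\qquad \eta=\frac{\sigma^2}{10R}.
\]
Let $\xi$ be a standard Gaussian vector in $V$, and let $\phi$ be the density of $\sigma\xi$.

We shall choose representatives of two nearby orbits by moving both as close as possible to a common point $w$. The first lemma supplies many suitable points.

\begin{lemma}\label{omega}
Let $\|x-y\|=d(x,y)\le2$. There is a Borel set $\Omega\subset V$ such that:

{\rm(i)} every $w\in\Omega$ is within $2\sqrt D$ of both $x$ and $y$;

{\rm(ii)} $\int_\Omega\min\{\phi(w-x),\phi(w-y)\}\,dw\ge2e^4e^{-1/\sigma^2}$;

{\rm(iii)} if $w\in\Omega$ and $\|x'-x\|\le\eta$, then every point of $Gx'$ nearest to $w$ is within $\varepsilon+\eta$ of $x$. The same holds with $y$ in place of $x$.
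\end{lemma}

\textbf{Proof.} The Sudakov--Fernique inequality \cite{Versh} says that, of two centred Gaussian processes, the one whose increments have larger variances has the larger expected supremum. With a standard Gaussian $\xi'\in\mathbb{R}^m$, it gives
\[
\E\sup_{u\in Gx,\ \|u-x\|\le t}\langle\xi,u-x\rangle\le\E\sup_{u\in Gx,\ \|u-x\|\le t}\langle\xi',Ju-Jx\rangle\le3t\sqrt m .
\]
Summing over the shells $2^j\varepsilon\le\|u-x\|\le2^{j+1}\varepsilon$, $j\ge0$, we get
\[
\E\sup_{u\in Gx,\ \|u-x\|\ge\varepsilon}\frac{\langle\xi,u-x\rangle_+}{\|u-x\|^2}\le\frac{12\sqrt m}{\varepsilon}.
\]
By Markov's inequality, with probability at least $1-0.096$,
\begin{equation}\label{width}
\langle\xi,u-x\rangle\le\frac{\|u-x\|^2}{8\sigma}\qquad\text{for all $u\in Gx$ with }\|u-x\|\ge\varepsilon .
\end{equation}

Put $w_0=(x+y)/2$. Let $\Omega$ consist of the points $w=w_0+\sigma\xi$ for which \eqref{width} and its analogue for $y$ hold, $\|\xi\|\le4\sqrt D$, and $|\langle\xi,x-y\rangle|\le8$. Each of the last two conditions fails with probability at most $1/16$, so all four hold with probability at least $1/2$.

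Property (i) is immediate. On $\Omega$, the minimum in (ii) is at least $\phi(w-w_0)\exp(-1/(2\sigma^2)-4/\sigma)$. Since $\sigma\le10^{-3}$, this gives (ii).

For (iii), let $hx'$ be a point of $Gx'$ nearest to $w$, and put $u=hx$. Then $\|u-w\|\le\|x-w\|+2\eta$, so
\[
\|u-w\|^2-\|x-w\|^2\le4\eta R<\varepsilon^2/4 .
\]
On the other hand $\|u-y\|\ge\|x-y\|$, so the parallelogram law gives $\|u-w_0\|^2-\|x-w_0\|^2\ge\frac12\|u-x\|^2$. Hence
\[
\|u-w\|^2-\|x-w\|^2\ge\tfrac12\|u-x\|^2-2\sigma\langle\xi,u-x\rangle .
\]
If $\|u-x\|\ge\varepsilon$, then by \eqref{width} the right side is at least $\varepsilon^2/4$, a contradiction. So $\|hx'-x\|\le\varepsilon+\eta$. The argument for $y$ is the same. \qed

\medskip
A \emph{section} over a set $\mathcal X$ of orbits is a choice of a point $s(O)\in O$ for each $O\in\mathcal X$. Put
\[
k_0=\big\lceil e^{1/\sigma^2}\big(1+2D\log(20R/\eta)\big)\big\rceil .
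\]
The next lemma treats one scale of distances. Its proof uses correlated sampling, as in \cite{Hol}.

\begin{lemma}\label{scale}
Let $\mathcal X$ be a finite set of orbits and let $r>0$. There are $k_0$ pairs, each consisting of a section $s$ over $\mathcal X$ and a partition of $\mathcal X$ into cells, with the following properties.

{\rm(i)} In each pair, the image of every cell under $s$ has diameter at most $2Rr$.

{\rm(ii)} If $O,O'\in\mathcal X$ and $d(O,O')\le r$, then for one of the pairs the following holds. Any $P,P'\in\mathcal X$ with $d(P,O),d(P',O')\le\eta r/2$ lie in one cell and satisfy $\|s(P)-s(P')\|\le d(O,O')+3\varepsilon r$.
\end{lemma}

\textbf{Proof.} After a dilation, $r=1$. Using the Haar probability measure, put
\[
f_{x,T}(z)=\int_G\phi(gz-x)\,\mathbf 1\{\|gz-x\|\le T\}\,dg .
\]
This function depends only on the orbit of $x$, and its integral over $V$ is at most $1$. For a function $f\ge0$ on $V$, write $[f]=\{(z,t):0<t\le f(z)\}$.

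Take a Poisson process of unit intensity on $V\times(0,\infty)$. If $[f_{x,R}]$ contains exactly one point $(z,t)$ of the process, label the orbit $Gx$ by that point, and let $s(Gx)$ be a point of $Gx$ nearest to $z$. Then $\|s(Gx)-z\|\le R$. Orbits with the same label form a cell. An unlabelled orbit is a cell by itself, with $s$ arbitrary. This proves (i).

Now let $x,y,\Omega$ be as in Lemma \ref{omega}, and define
\begin{align*}
f^+&=2f_{x,R+\eta}+2f_{y,R+\eta},\\
f^-(z)&=\tfrac12\int_G\min\{\phi(gz-x),\phi(gz-y)\}\,\mathbf 1_\Omega(gz)\,dg .
\end{align*}
If $\|x'-x\|\le\eta$ and $\|w-x'\|\le R$, then $\|w-x'\|^2$ and $\|w-x\|^2$ differ by at most $3\eta R<\sigma^2$. So $\phi(w-x')/\phi(w-x)\in[1/2,2]$. It follows that
\[
f^-\le f_{x',R}\le f^+\qquad\text{whenever $x'$ is within $\eta$ of $x$ or of $y$.}
\]
Call the process \emph{good for $(x,y)$} if $[f^+]$ contains exactly one of its points and that point lies in $[f^-]$. Since $\int f^+\le4$, Lemma \ref{omega}(ii) shows that this has probability at least $e^{-4}\int f^-\ge e^{-1/\sigma^2}$.

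If the process is good, all orbits within $\eta$ of $Gx$ or $Gy$ receive the same label $(z,t)$, and $gz\in\Omega$ for some $g$. Apply Lemma \ref{omega}(iii) with $w=gz$. For $P$ within $\eta$ of $Gx$ and $P'$ within $\eta$ of $Gy$, it gives
\begin{equation}\label{good}
\|s(P)-s(P')\|\le d(x,y)+2\varepsilon+2\eta .
\end{equation}

Let $\mathcal Y\subset\mathcal X$ be a maximal subset whose mutual distances exceed $\eta/2$. For each ordered pair of orbits of $\mathcal Y$ at distance at most $2$, equal orbits included, fix representatives $x,y$ with $\|x-y\|=d(x,y)$. Take $k_0$ independent processes. The event that none of them is good for $(x,y)$ has probability at most $\exp(-k_0e^{-1/\sigma^2})$. It depends only on the points $(z,t)$ with $d(z,x)\le R+3$.

At most $(1+4T/\eta)^D$ orbits of $\mathcal Y$ meet a ball of radius $T$, by comparison of volumes. Take $T=2R+8$. We see that each of our events is independent of the collection of all but $(20R/\eta)^{2D}$ of them, itself included. The Lov\'asz local lemma \cite{AS} says that all the events can be avoided if $e$ times this number times the probability bound is at most $1$. This holds by the choice of $k_0$.

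Finally, given $O,O'$ as in (ii), replace them by orbits of $\mathcal Y$ within $\eta/2$, and use a process that is good for that pair. By \eqref{good},
\[
\|s(P)-s(P')\|\le d(O,O')+2\varepsilon+3\eta\le d(O,O')+3\varepsilon .\qed
\]

\section{Construction of the canonical family}

\begin{theorem}\label{upper}
Suppose that every orbit has a map into $\mathbb{R}^m$ satisfying \eqref{emb}. Then for every $L>1$ there is an $L$-stable canonical family of size at most $CD^2\exp(Cm/(L-1)^2)$.
\end{theorem}

\textbf{Proof.} Take $\varepsilon=\min\{(L-1)/8,\sqrt m\}$ and $b=\lceil\log_2(8R/\eta)\rceil$. First let $\mathcal X$ be a finite set of orbits. For each integer $\nu$, fix and number the $k_0$ pairs given by Lemma \ref{scale} with $r=2^\nu$.

For each $a\in\{0,\dots,b-1\}$ and $i\in\{1,\dots,k_0\}$ we build one section $t=t_{a,i}$. Put $r_j=2^{a+bj}$. Let $j$ increase through a finite range that starts below, and ends above, the scales of all nonzero distances in $\mathcal X$. We keep a partition of $\mathcal X$ into clusters, with a leader in each cluster. Initially the clusters are singletons and $t$ is arbitrary. Stage $j$ uses the $i$th pair at scale $r_j$, with section $s$, and has two steps.

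(i) Apply one element of $G$ to all the values of $t$ on each cluster, so that $t=s$ at its leader.

(ii) Merge the clusters whose leaders lie in a common cell, and choose any leader for each new cluster.

Before stage $j$, the image of each cluster under $t$ has diameter at most $\eta r_j/2$. Indeed, if this holds before stage $j$, then afterwards the diameters are at most $2Rr_j+\eta r_j\le\eta r_{j+1}/2$. Also, once two orbits are in one cluster, the distance between their representatives never changes.

Let $O\ne O'$ be in $\mathcal X$. Choose $a$ and $j$ with $r_j/2<d(O,O')\le r_j$, and choose $i$ by Lemma \ref{scale}(ii). Before stage $j$, the leaders of $O$ and $O'$ are within $\eta r_j/2$ of them. So $O$ and $O'$ are in one cluster after stage $j$, and
\[
\|t(O)-t(O')\|\le d(O,O')+3\varepsilon r_j+\eta r_j\le(1+8\varepsilon)\,d(O,O').
\]
Hence the $k=bk_0$ sections form an $L$-stable family on $\mathcal X$.

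The product $\prod_OO^k$ over all orbits is compact, and \eqref{stable} for one pair of orbits is a closed condition on it. Any finitely many of these conditions can be met, so all of them can. Since $R/\eta=90D/\sigma^2$, we have $k\le CD^2e^{2/\sigma^2}$, which is the stated bound. \qed

\medskip
Together with Lemma \ref{sparse}, this proves the upper bounds of Theorems \ref{thT} and \ref{thM}.

\section{Lower bound for triangular forms}

We find a block that admits no stable choice of representatives, and show that the obstruction multiplies under direct sums. The block plays the role of the odd cycle game \cite{FKO}. The induction in Lemma \ref{product} adapts the analytic approach to parallel repetition of Dinur and Steurer \cite{DS}.

Let $\ell\ge4$. For $z\in\mathbb{C}^\ell$ with all $|z_j|=1$, let $Z(z)$ be the $\ell\times\ell$ matrix with $z_1,\dots,z_{\ell-1}$ on the superdiagonal, $\bar z_\ell$ in position $(1,\ell)$, and zeros elsewhere. Then $\|Z(z)-Z(z')\|=\|z-z'\|$. Similarity by a unitary matrix $\diag(\alpha_j)$ sends $z_j$ to $\alpha_jz_j\bar\alpha_{j+1}$, with indices modulo $\ell$. So the sets
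\[
O_x=\{z:\ |z_j|=1,\ z_1\cdots z_\ell=e^{2\pi ix/\ell}\},\qquad x\in\mathbb{Z}/\ell,
\]
are orbits. Multiplication by $e^{2\pi i/\ell^2}$ takes $O_x$ to $O_{x+1}$, so
\begin{equation}\label{near}
d(O_x,O_{x+1})^2\le4\pi^2/\ell^3 .
\end{equation}

\begin{lemma}\label{cycle}
If $z^x\in O_x$ for each $x\in\mathbb{Z}/\ell$, then $\sum_x\|z^{x+1}-z^x\|^2\ge4/\ell$.
\end{lemma}

\textbf{Proof.} Let $\theta_{xj}\in(-\pi,\pi]$ be the argument of $z^{x+1}_j/z^x_j$. Modulo $2\pi$, each row of the array $(\theta_{xj})$ sums to $2\pi/\ell$ and each column sums to $0$. If all these sums were less than $\pi$ in absolute value, the congruences would be equalities. The total would then be both $2\pi$ and $0$. So some row or column sum is at least $\pi$ in absolute value, and $\sum\theta_{xj}^2\ge\pi^2/\ell$. Now use $|e^{i\theta}-1|\ge2|\theta|/\pi$. \qed

\medskip
Let $P(x,x)=1/2$ and $P(x,x\pm1)=1/4$, with $P=0$ otherwise. On $\mathcal O=\bigcup_xO_x$ define the kernel
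\[
K(z,z')=P(x,x')\,e^{-\|z-z'\|^2},\qquad z\in O_x,\ z'\in O_{x'} .
\]
For a finitely supported $f\ge0$ on $\mathcal O^b$ and for $x\in(\mathbb{Z}/\ell)^b$, put
\[
Q_b(f)=\sum_{z,z'\in\mathcal O^b}f(z)f(z')\prod_{a=1}^bK(z^a,z'^a),\qquad
F_x=\sum_{z\in O_{x_1}\times\dots\times O_{x_b}}f(z).
\]

\begin{lemma}\label{product}
With $\lambda=1-1/(4\ell^2)$, we have $Q_b(f)\le\lambda^b\sum_xF_x^2$.
\end{lemma}

\textbf{Proof.} Let $b=1$. Choose $z^x\in O_x$ independently, with law $f/F_x$, or arbitrarily if $F_x=0$. Put $v_x=1-\E e^{-\|z^{x+1}-z^x\|^2}$. The function $1-e^{-t}$ is subadditive on $t\ge0$, so Lemma \ref{cycle} gives $\sum v_x\ge1-e^{-4/\ell}\ge2/\ell$. Moreover,
\[
Q_1(f)\le\tfrac12\sum F_x^2+\tfrac12\sum(1-v_x)F_xF_{x+1}.
\]
Write $S=\sum(F_{x+1}-F_x)^2$ and $\mu=\min F_x$. Then
\[
\sum F_x^2-Q_1(f)\ge S/4+\mu^2/\ell .
\]
By the Cauchy--Schwarz inequality along the shorter arc of the cycle, $F_x^2\le2\mu^2+\ell S$. Hence $\sum F_x^2\le4\ell^2(S/4+\mu^2/\ell)$, which proves the case $b=1$.

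For the induction, note that $K(z,z')=\int\psi_z(\omega)\psi_{z'}(\omega)\,d\omega$ with \emph{nonnegative} functions $\psi_z$. Indeed, take $\omega=(y,w)\in\mathbb{Z}/\ell\times\mathbb{C}^\ell$, with a suitable multiple of the product of counting and Lebesgue measure, and
\[
\psi_z(y,w)=\mathbf 1\{x-y\in\{0,1\}\}\,e^{-2\|z-w\|^2},\qquad z\in O_x .
\]
For $\omega=(\omega_2,\dots,\omega_b)$, put
\[
f_\omega(z^1)=\sum_{z^2,\dots,z^b}f(z^1,\dots,z^b)\prod_{a\ge2}\psi_{z^a}(\omega_a)\ \ge0 .
\]
The case $b=1$ gives
\[
Q_b(f)=\int Q_1(f_\omega)\,d\omega\le\lambda\sum_{x_1}\int\Big(\sum_{z^1\in O_{x_1}}f_\omega(z^1)\Big)^2d\omega=\lambda\sum_{x_1}Q_{b-1}(f^{x_1}),
\]
where $f^{x_1}=\sum_{z^1\in O_{x_1}}f(z^1,\cdot)$. Apply the induction hypothesis to each $f^{x_1}$. \qed

\medskip
\textbf{Proof of the lower bound in Theorem \ref{thT}.} Let $\ell=\lceil32\pi^2L^2\rceil$ and $b=\lfloor n/\ell\rfloor$. We may assume $b\ge1$. Consider the matrices with the prescribed diagonal whose strictly upper triangular part is $Z(z^1)\oplus\dots\oplus Z(z^b)\oplus0$.

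Take an $L$-stable family of size $k$. For each $x\in(\mathbb{Z}/\ell)^b$, pick one matrix in the orbit $O_{x_1}\times\dots\times O_{x_b}$. Let $f$ be the indicator function of the union of the families of these matrices, so that $F_x\le k$.

Suppose that $\prod_aP(x_a,x'_a)>0$. By \eqref{stable} and \eqref{near}, the families of $x$ and $x'$ have members at squared distance at most $4\pi^2L^2b/\ell^3$. The numbers $\prod_aP(x_a,x'_a)$ sum to $\ell^b$, so
\[
\ell^b\exp(-4\pi^2L^2b/\ell^3)\le Q_b(f)\le\lambda^b\ell^bk^2 .
\]
Therefore
\[
2\log k\ge\frac{b}{4\ell^2}-\frac{4\pi^2L^2b}{\ell^3}\ge\frac{b}{8\ell^2},
\]
and $\log k\ge n/(16\ell^3)-1$. \qed

\section{Lower bound for arbitrary matrices}

Here the two classical approaches meet. A small stable family gives an equivariant function of the matrix that is insensitive to noise. Such a function must have enough weight on polynomials of low degree, and there are too few short trace words to allow this.

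Let $A=H_1+iH_2$ be a standard Gaussian vector in $\mathbb{C}^{n\times n}$, with $H_1,H_2$ Hermitian. These two matrices are independent, and their entries have variance $1$. We use the following standard facts \cite{AGZ,Versh}. In probability, the spectral distribution of $H_1/\sqrt n$ tends to the semicircle law, whose density is at most $1/\pi$, and $\|H_2\|_{\rm op}/\sqrt n\to2$. A $2$-Lipschitz function of a standard Gaussian vector has variance at most $4$, and it falls $t$ below its mean with probability at most $e^{-t^2/8}$.

The first lemma is a weak form of the quantum expander property of random matrices (compare \cite{Hastings}).

\begin{lemma}\label{rigid}
Let $\delta=1/40000$. With probability tending to $1$ as $n\to\infty$, every unitary $U$ with $\|UAU^*-A\|\le\delta n$ satisfies $|\tr U|\ge n/2$.
\end{lemma}

\textbf{Proof.} We have $\|UAU^*-A\|^2=\|[U,H_1]\|^2+\|[U,H_2]\|^2$. Let $v_j$ be orthonormal eigenvectors of $H_1$, with eigenvalues $\mu_j$. Let $E$ be the complex span of the matrices $v_jv_l^*$ with $|\mu_j-\mu_l|\le\sqrt n/400$. By the semicircle law, $\dim_{\mathbb C}E\le n^2/400$ with probability tending to $1$. Condition on such an $H_1$.

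Let $\mathcal U$ be the set of unitary $U$ with $\|[U,H_1]\|\le\delta n$ and $|\tr U|<n/2$. Every $U\in\mathcal U$ is within $400\delta\sqrt n=\sqrt n/100$ of its projection onto $E$. The ball of radius $\sqrt n$ in $E$ is covered by at most $201^{n^2/200}$ balls of radius $\sqrt n/100$. So $\mathcal U$ contains a $\sqrt n/25$-net with at most that many points.

For a fixed $U\in\mathcal U$,
\[
\E\|[U,H_2]\|^2=2n^2-2|\tr U|^2\ge3n^2/2 .
\]
The function $\|[U,H_2]\|$ is $2$-Lipschitz in $H_2$, so its mean is at least $n$ for $n\ge3$. It is therefore below $n/2$ with probability at most $e^{-n^2/32}$.

Since $(\log201)/200<1/32$, with probability tending to $1$ we have $\|[U,H_2]\|\ge n/2$ on the whole net, and also $\|H_2\|_{\rm op}\le3\sqrt n$. Then every $U\in\mathcal U$ satisfies $\|[U,H_2]\|\ge n/2-6n/25>\delta n$. \qed

\medskip
For $q\ge1$, let $W=(\mathbb{C}^{n\times n})^{\otimes q}$, a Hilbert space of dimension $n^{2q}$. Let $\pi(U)$ act on $W$ by similarity in each factor, so that $\tr\pi(U)=|\tr U|^{2q}$. Call $f:\mathbb{C}^{n\times n}\to W$ \emph{equivariant} if $f(UAU^*)=\pi(U)f(A)$ for all $A$ and all unitary $U$.

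\begin{lemma}\label{count}
The equivariant maps that are polynomials of degree at most $r$ in the entries of $H_1,H_2$ form a complex space of dimension at most $2\cdot6^r(3q/2)^q$.
\end{lemma}

\textbf{Proof.} Such a map $f$ is determined by the polynomial
\[
\tr\big(f(H_1+iH_2)\,(Y_1\otimes\dots\otimes Y_q)\big),
\]
which is linear in each matrix $Y_a$. Extend it to complex $H_1,H_2$. It is invariant under simultaneous unitary similarity, and hence under all simultaneous similarities, because the unitary group is Zariski dense in $GL_n(\mathbb{C})$.

The polynomial invariants of a tuple of matrices are generated by traces of words \cite[Theorem 1.3]{Procesi}. So our polynomial is a linear combination of products of traces in which each $Y_a$ occurs once and $H_1,H_2$ occur at most $r$ times in total. Such a product is specified by three pieces of data:
\begin{itemize}
\item a permutation of $\{1,\dots,q\}$, which records the next letter $Y$ after each $Y_a$ in its trace;
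\item $q$ possibly empty words in $H_1,H_2$, one following each $Y_a$;
\item a finite list of nonempty words in $H_1,H_2$, for the remaining traces.
\end{itemize}
The generating function of these data, by degree in $H_1,H_2$, is
\[
q!\,(1-2t)^{-q}\Big(1-\frac{2t}{1-2t}\Big)^{-1}.
\]
At $t=1/6$ it equals $2\,q!\,(3/2)^q$. The sum of its coefficients up to degree $r$ is at most $6^r$ times this value. \qed

\medskip
\textbf{Proof of the lower bound in Theorem \ref{thM}.} Let $\F$ be an $L$-stable family of size $k$ on the matrices with distinct eigenvalues. We first prove that $\log k\ge e^{-CL^2}n^2-2$. By enlarging $C$, we may assume that $n$ is large enough for the probability in Lemma \ref{rigid} to be at least $3/4$.

(i) \emph{A measurable version of the family.} Fix a dense sequence $A_1,A_2,\dots$ of matrices with distinct eigenvalues. Write $\F(A_j)=\{Q_{ji}A_jQ_{ji}^*:1\le i\le k\}$ with unitary $Q_{ji}$, allowing repetitions. Put $\tau=\delta n/(8L)$.

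For any matrix $A$, let $j$ be the first index with $d(A,A_j)<\tau$. Choose $Q$ according to Haar measure conditioned on the nonempty open set $\{Q:\|QAQ^*-A_j\|<\tau\}$. Choose $i$ uniformly, and put $U_A=Q_{ji}Q$. The law of $U_A$ depends measurably on $A$. For unitary $U$, the matrix $U_{UAU^*}$ has the law of $U_AU^*$.

Suppose that $\|A-B\|\le2\tau$, and choose $U_A$ and $U_B$ independently. The two matrices of the sequence that are used have orbits at distance at most $4\tau$. With probability at least $k^{-2}$, the chosen indices select a closest pair of members of their families. In that case
\begin{equation}\label{match}
\|U_AAU_A^*-U_BAU_B^*\|\le4L\tau+4\tau\le\delta n .
\end{equation}

(ii) \emph{Insensitivity to noise.} Let $A,A'$ be independent standard Gaussian matrices, and put
\[
B=\rho A+\sqrt{1-\rho^2}\,A',\qquad 1-\rho=\frac{\delta^2}{256L^2}.
\]
Then $\E\|A-B\|^2=4(1-\rho)n^2=\tau^2$, so $\|A-B\|\le2\tau$ with probability at least $3/4$. By \eqref{match} and Lemma \ref{rigid}, applied to $U_B^*U_A$, for every $q\ge1$ we have
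\begin{equation}\label{low}
\E\big|\tr(U_AU_B^*)/n\big|^{2q}\ge\frac{4^{-q}}{2k^2}.
\end{equation}

(iii) \emph{Polynomials of low degree.} Let $\mathcal H$ be the space of equivariant maps into $W$ that are square integrable for the Gaussian measure. The Ornstein--Uhlenbeck operator $(Tf)(A)=\E[f(B)\mid A]$ multiplies the Hermite component of degree $j$ by $\rho^j$; see \cite{Janson}. The Hermite decomposition commutes with orthogonal transformations, so it restricts to $\mathcal H$. On $\mathcal H$ we thus have $T\le\Pi_r+\rho^rI$, where $\Pi_r$ is the orthogonal projection onto the space in Lemma \ref{count}.

Put $\Phi(A)=\E[\pi(U_A)\mid A]$. Then $\|\Phi(A)\|_{\rm op}\le1$ and $\Phi(UAU^*)=\Phi(A)\pi(U)^*$. Hence $(Sw)(A)=\Phi(A)^*w$ defines a contraction $S:W\to\mathcal H$, and
\[
\E|\tr(U_AU_B^*)|^{2q}=\E\tr\big(\Phi(A)\Phi(B)^*\big)=\tr(S^*TS)\le\operatorname{rank}\Pi_r+\rho^rn^{2q}.
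\]
Combining this with \eqref{low} and Lemma \ref{count}, we obtain
\begin{equation}\label{key}
\frac{4^{-q}}{2k^2}\le2\cdot6^r\Big(\frac{3q}{2n^2}\Big)^q+\rho^r .
\end{equation}
Take
\[
h=\Big\lceil\frac3{1-\rho}\Big\rceil,\qquad q=\Big\lfloor\frac{n^2}{12\cdot6^h}\Big\rfloor,\qquad r=hq .
\]
If $q\ge1$, the right side of \eqref{key} is at most $3\cdot8^{-q}$, so $k^2\ge2^q/6$. This is also true when $q=0$. Since $h\le CL^2$, the first bound follows.

(iv) \emph{The bound $cn/L^6$.} The lower bound of Theorem \ref{thT} used only finitely many matrices. It therefore suffices to derive from $\F$ an $L$-stable family of size $k$ for the action (T) on any finite set of strictly upper triangular matrices $Z$. Let $d_T$ denote the orbit distance for that action.

Put $\Lambda=\diag(1,\dots,n)$ and $A_t(Z)=t\Lambda+i(Z+Z^*)$. For large $t$ these matrices have distinct eigenvalues, and $d(A_t(Z),A_t(Z'))\le\sqrt2\,d_T(Z,Z')$. Let the unitary matrices $U_j(Z,t)$, $1\le j\le k$, produce the members of $\F(A_t(Z))$. Pass to a sequence $t\to\infty$ along which each $U_j(Z,t)$ has a limit $U_j(Z)$ and, for each pair $Z,Z'$, the indices $j,j'$ of a closest pair of members are constant.

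Write $U=U_j(Z)$ and $U'=U_{j'}(Z')$. Taking Hermitian and skew-Hermitian parts in \eqref{stable} and passing to the limit, we get
\[
U\Lambda U^*=U'\Lambda U'^*,\qquad\|U(Z+Z^*)U^*-U'(Z'+Z'^*)U'^*\|\le\sqrt2\,L\,d_T(Z,Z').
\]
Fix one representative in each left coset of the diagonal unitary group. Write $U_j(Z)$ as its representative times a diagonal matrix $X_j(Z)$. By the first relation, $U$ and $U'$ have the same representative. By the second, the matrices $X_j(Z)ZX_j(Z)^*$ then form an $L$-stable family. \qed

\section{Numerical stability of the original family}

The family of \cite{Nest} is far larger than Theorem \ref{thT} requires. The following example shows that its stability constant nevertheless grows at least linearly with $n$.

We recall its definition. Write $\Delta_{ij}=-r_{ij}e^{i\varphi_{ij}}$ for $i<j$, with $r_{ij}\ge0$ and $-\pi\le\varphi_{ij}<\pi$. The members are indexed by a fixed finite set of integer vectors $(m_{ij})$. Each member is $X\Delta X^*$ with $X=\diag(e^{i\psi_j})$, where $\psi_n=0$ and $\psi$ minimizes
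\[
\sum_{i<j}r_{ij}\,(\varphi_{ij}+2\pi m_{ij}+\psi_i-\psi_j)^2 .
\]
The linear system solved in \cite{Nest} is the system of normal equations of this problem.

\begin{theorem}
Let $n\ge3$. If this family is $L$-stable for the action {\rm(T)} on the matrices with a prescribed diagonal of distinct entries, then $L\ge\frac12\sqrt{\lfloor n^2/4\rfloor-1}$.
\end{theorem}

\textbf{Proof.} Put $p=\lfloor n^2/4\rfloor-1$. Split the indices into two groups, those at most $n/2$ and the rest. Let $r_{ij}=M$ within each group, where $M$ is large. Let $r_{1n}=1$, and let $r_{ij}=1/p$ on the other $p$ pairs that join the two groups. Put $v_{ij}=1$ on these $p$ pairs and $v_{ij}=0$ elsewhere. Let $\Delta(t)$ have the phases $\varphi_{ij}=tv_{ij}$, for small $t\ge0$. Then $\|\Delta(t)-\Delta(0)\|\le t/\sqrt p$.

Let $\chi$, with $\chi_n=0$, minimize $\sum r_{ij}(v_{ij}+\chi_i-\chi_j)^2$. The normal equations are linear. So in passing from $\Delta(0)$ to $\Delta(t)$, the $(i,j)$ entry of every member is multiplied by the same factor $e^{it(v_{ij}+\chi_i-\chi_j)}$.

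Distinct members for $\Delta(0)$ are a positive distance apart. For small $t$, the distance between the two families is therefore attained between a member and its own perturbation. The entry $(1,n)$ alone shows that this distance is at least $|e^{it\chi_1}-1|$. Letting $t\to0$ gives $L\ge\sqrt p\,|\chi_1|$.

As $M\to\infty$, the vector $\chi$ becomes constant on each group, and $\chi_1$ tends to the minimizer of $a^2+(1+a)^2$, which is $-1/2$. \qed

\medskip
By contrast, Theorem \ref{thT} gives a family of polynomial size with $L=1+\sqrt{n/\log n}$. For large $n$ it improves on the original family both in size and in stability.

Two limitations remain. Our upper and lower bounds agree in their order in $n$ for each fixed $L>1$, but not in their dependence on $L$. Also, the families of Theorem \ref{upper} are obtained by random choice and compactness, and we give no efficient algorithm for computing them.

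\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge Univ. Press, 2010.

\bibitem{BFN} Y. Bartal, N. Fandina and O. Neiman, Covering metric spaces by few trees, arXiv:1905.07559.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{DS} I. Dinur and D. Steurer, Analytical approach to parallel repetition, \emph{Proc. STOC}, 2014.

\bibitem{DLS} N. Dym, H. Lawrence and J. W. Siegel, Equivariant frames and the impossibility of continuous canonicalization, \emph{Proc. ICML}, 2024; arXiv:2402.16077.

\bibitem{FKO} U. Feige, G. Kindler and R. O'Donnell, Understanding parallel repetition requires understanding foams, \emph{Proc. IEEE Conf. on Computational Complexity}, 2007.

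\bibitem{Filtser} A. Filtser, Labeled nearest neighbor search and metric spanners via locality sensitive orderings, arXiv:2211.11846.

\bibitem{FHS} V. Futorny, R. A. Horn and V. V. Sergeichuk, A canonical form for nonderogatory matrices under unitary similarity, \emph{Linear Algebra Appl.} 435 (2011), 830--841.

\bibitem{Hastings} M. B. Hastings, Random unitaries give quantum expanders, \emph{Phys. Rev. A} 76 (2007), 032315.

\bibitem{Hol} T. Holenstein, Parallel repetition: simplification and the no-signaling case, \emph{Theory Comput.} 5 (2009), 141--172.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge Univ. Press, 1997.

\bibitem{Littlewood} D. E. Littlewood, On unitary equivalence, \emph{J. London Math. Soc.} 28 (1953), 314--322.

\bibitem{Nest} Yu. Nesterenko, Unitary similarity of nonderogatory matrices, arXiv:1303.1983.

\bibitem{Paulsen} V. I. Paulsen, Continuous canonical forms for matrices under unitary equivalence, \emph{Pacific J. Math.} 76 (1978), 129--142.

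\bibitem{Pearcy} C. Pearcy, A complete set of unitary invariants for operators generating finite $W^*$-algebras of type I, \emph{Pacific J. Math.} 12 (1962), 1405--1416.

\bibitem{Procesi} C. Procesi, The invariant theory of $n\times n$ matrices, \emph{Adv. Math.} 19 (1976), 306--381.

\bibitem{Specht} W. Specht, Zur Theorie der Matrizen II, \emph{Jahresber. Deutsch. Math.-Verein.} 50 (1940), 19--23.

\bibitem{Versh} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge Univ. Press, 2018.

\end{thebibliography}

\end{document}
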